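# Prescribing the causally conditioned directed information to find the limits of low-order tests in spike train networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Quinn, Coleman, Kiyavash and Hatsopoulos (2011) call an influence between two neurons direct if its directed information stays positive under causal conditioning on every set of other recorded neurons. In practice only sets of some small size $k$ can be tested. This paper asks what such tests can report, and at what strength, in networks of unbounded size. We work with information rates of stationary, ergodic, finite-memory binary processes without instantaneous coupling, and prove three results for every $k\ge1$.

(a) A weighted acyclic diagram without triangles can be reproduced by all tests of order at most $k$ if and only if, at each neuron, the $k+2$ largest incident weights sum to at most its entropy rate.

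(b) Every directed graph can be the outcome of these tests with normalized pairwise strength $1/(2k+4)$ on each arrow, in a network with $k+2$ added neurons in which no arrow is direct. At any larger strength, almost no large graph can be the outcome.

(c) Nonnegative joint influences of up to $k+1$ neurons can be prescribed freely, subject to an entropy budget that is optimal within a factor of 4 for uniform weights.

Prescribed values are rational and are matched up to a common time scale. The constructions are algebraic, have long memory, and are not generalized linear models.

**Keywords** Causality; Directed information; Causal conditioning; Functional connectivity; Information inequalities

## 1 Introduction

Directed information is widely used to turn simultaneous spike train recordings into diagrams of influence (see Tsur et al. 2026 for a survey). The procedure of Quinn et al. (2011) has two stages. First, an arrow is drawn wherever the pairwise directed information rate is positive, and its strength is that rate divided by the entropy rate of the target. Second, an arrow is removed if causal conditioning on other neurons makes the rate vanish.

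Their Definition 2 requires the second stage to consider every conditioning set, which is expensive. They count 625 model fits for a pairwise estimate and about 400,000 for an estimate conditioned on two neurons. Their simulations condition on at most two neurons, and their cortical analysis on one.

It is well known that stopping at $k$ conditioning neurons can leave spurious arrows. One might still hope that a large diagram of *strong* arrows must have some structure. A neuron has limited entropy, so if each of its $d$ links uses a separate signal, their average strength is of order at most $1/d$. Reusing signals avoids this limit, but tends to create arrows between neurons that should be unconnected. This suggests that strong diagrams must be sparse or highly organized.

We show that this fails below an exact threshold, which depends on $k$ and not on the number of neurons. With one conditioning neuron, every directed graph occurs at strength $1/6$. With two, every directed graph occurs at strength $1/8$. Neither constant can be increased, and the arrows can all be indirect. For comparison, most cortical strengths reported by Quinn et al. are of order $10^{-3}$ to $10^{-2}$. Our examples do not suggest that those arrows are wrong. They show that a guarantee for a truncated test must use more than stationarity, finite memory and strengths of this size.

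For acyclic diagrams without triangles, we go beyond the threshold and characterize all attainable weights. This class includes every layered feedforward diagram whose arrows join consecutive layers. We also treat influences that appear only under conditioning.

Section 2 fixes the notation, and Section 3 reviews earlier work. Section 4 states the constructions and the inequality used for the converses. Section 5 proves the main results. Sections 6 and 7 give open questions and conclusions, and the appendices prove the construction lemmas.

## 2 Definitions and notations

– Fix $k\ge1$ and put $r\triangleq k+2$. The set $V$ of neurons has $m\ge r$ elements. We write $A+j$ for $A\cup\{j\}$ and $A-j$ for $A\setminus\{j\}$.

– A *network* is a family of binary processes $(X_{j,n})_{n\in\mathbb Z}$, $j\in V$, satisfying three assumptions.

  **Assumption 1:** The joint process is stationary and ergodic.

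  **Assumption 2:** The joint process is Markov of finite order.

  **Assumption N:** For every $S\subseteq V$, the variables $X_{j,0}$, $j\in S$, are conditionally independent given $X_{S,<0}$.

  The first two are those of Quinn et al. (2011). The third excludes instantaneous coupling (see Amblard and Michel 2012). We do not impose their Assumption 3, the generalized linear model (GLM), which their network definitions do not use.

– The joint entropy rate of $S$ is $\mathcal H(S)$. For $j\notin A$, define
$$\mathcal H(j\|A)\triangleq H(X_{j,0}\mid X_{j,<0},X_{A,\le0}),\qquad \mathcal I(A\to j)\triangleq\mathcal H(j)-\mathcal H(j\|A).$$

– For distinct $i,j\notin W$, a *test of order* $|W|$ returns the rate
$$\mathcal I(i\to j\|W)\triangleq\mathcal I(W+i\to j)-\mathcal I(W\to j).$$
An influence is *direct* if this is positive for every $W\subseteq V\setminus\{i,j\}$. This is Definition 2 of Quinn et al., stated for rates.

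– Assumption N gives the conservation law (compare Massey and Massey 2005)
$$\mathcal H(S)=\sum_{j\in S}\mathcal H(j\|S-j)=\sum_{j\in S}\big[\mathcal H(j)-\mathcal I(S-j\to j)\big].\tag{1}$$

– A *table* $w$ assigns a rational weight $w(B\to j)$ to each $j$ and each $B\subseteq V-j$ with $1\le|B|\le k+1$. Given positive rationals $\eta_j$, the table is *realizable with entropies* $\eta$ if some network and some $\kappa>0$ satisfy
$$\mathcal H(j)=\kappa\eta_j,\qquad \mathcal I(A\to j)=\kappa\sum_{\emptyset\ne B\subseteq A}w(B\to j)\quad\text{whenever }|A|\le k+1.\tag{2}$$
The time scale $\kappa$ cancels from normalized strengths. By Möbius inversion, the tests of order at most $k$ in any network are described by such weights, if real values of either sign are allowed.

– By (1), a realization satisfies
$$\mathcal H(S)=\kappa\Big(\sum_{j\in S}\eta_j-\sum_{(B,j):\,B+j\subseteq S}w(B\to j)\Big)\quad\text{for }|S|\le r.\tag{3}$$

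– A *weighted diagram* is a nonnegative table supported on singletons $B=\{i\}$. For a diagram, (2) says that $\mathcal I(i\to j\|W)=\kappa w(i\to j)$ for all $|W|\le k$. Its arrows are the ordered pairs of positive weight. It is *triangle-free* if the underlying undirected graph is.

– For a diagram, $\sigma_d(j)$ is the sum of the $d$ largest numbers $w(i\to j)+w(j\to i)$, $i\ne j$. Here and below, lists that are too short are padded with zeros.

– A *rank function* is a set function $h(S)=c\dim\sum_{j\in S}V_j$. Here $c>0$ is rational, and the $V_j$ are subspaces of a finite-dimensional space over a finite field of characteristic 2. By restriction of scalars, the field may be taken to be $\mathbb F_2$. Direct sums show that nonnegative rational combinations of rank functions are rank functions.

## 3 Previous approaches to low-order dependence structure

### 3.1 Tests of bounded order

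Wienöbst and Liśkiewicz (2020) and Mogensen (2023) study which causal graphs agree with the independence tests of bounded order. Their results concern which tests vanish, rather than the sizes of the others. Quinn et al. (2015) recover directed information graphs from low-dimensional statistics when a bound on the in-degree is known. No such bound is assumed here.

Our use of several temporal orders resembles McGarvey's (1953) realization of arbitrary tournaments by voters' rankings. In that problem, the best margin that can be guaranteed decays as $m^{-1/2}$ (Alon 2002).

### 3.2 Key distribution and secret sharing

The schemes of Blom (1985) and Blundo et al. (1998) give each pair, or each $t$-set, of users a key that is hidden from small coalitions. Their storage does not grow with $m$. Blundo et al. also treat communication graphs, where users of low degree can store less. These schemes do not require non-adjacent users to be independent, which is the main difficulty here.

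Applebaum and Arkis (2018) show that, for very long secrets, any predicate has a conditional disclosure protocol of constant rate. Applebaum et al. (2019) develop such protocols into secret sharing schemes for uniform access structures. These are the closest results we know in which an arbitrary pattern has a cost independent of $m$. They control the information about one secret, whereas we must prescribe the joint entropy of every small set. Appendix C uses the symmetric polynomials of Blundo et al., and the Applebaum–Arkis device of indexing coordinates by all Boolean functions.

### 3.3 The quantum local lemma

Sattath et al. (2016) extended Shearer's (1985) bound to subspaces that act on a few factors of a tensor product. He et al. (2019) proved that generic subspaces attain the bound in suitable dimensions. Lemma 2 below is a finite-field version of a special case of their theorem, and we claim no novelty for its dimension formula. What is new, to our knowledge, is its use as an entropy formula and the resulting sharp statements about directed information.

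## 4 Constructing networks from subspaces

### 4.1 Motivation and setup

Let $F(x,y)$ be a random polynomial over a large finite field, of degree less than $r$ in each variable. Give the neurons distinct field elements $\gamma_j$. A neuron $a$ in a first layer emits $F(\gamma_a,\cdot)$. One step later, a neuron $b$ in a second layer emits $F(\cdot,\gamma_b)$.

Each neuron emits $r$ symbols, and each pair $a,b$ shares the symbol $F(\gamma_a,\gamma_b)$. Every arrow between the layers therefore has strength $1/r$, however large the layers are. However, we cannot delete one arrow by withholding its symbol, since the other symbols determine it. Lemmas 2 and 3 overcome this problem.

The first lemma converts static constructions into spike trains.

**Lemma 1** *Let $h_1,\dots,h_L$ be rank functions on $V$, and let $<_1,\dots,<_L$ be linear orders. There are a network and $\kappa>0$ such that, for all $A$ and all $j\notin A$,*
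$$\mathcal H(j\|A)=\kappa\sum_{\ell=1}^L\big[h_\ell(A_\ell+j)-h_\ell(A_\ell)\big],\qquad A_\ell\triangleq\{i\in A:i<_\ell j\}.$$

Appendix A gives the proof. Including the rank function $h(S)=\sum_{j\in S}\varepsilon_j$, for rational $\varepsilon_j\ge0$, raises the entropies without changing any directed information apart from the common scale. It is therefore enough to realize a table with rational entropies *at most* the prescribed ones.

### 4.2 Two families of rank functions

For an undirected graph $\Gamma$ on $V$, let
$$p(S)\triangleq\sum_{C\subseteq S,\ C\text{ a clique}}(-1/r)^{|C|},$$
where the empty set counts as a clique.

**Lemma 2** *For every $\Gamma$ there are a finite-dimensional space $E\neq0$ over a finite field of characteristic 2, and subspaces $V_j\subseteq E$, such that*
$$\dim\sum_{j\in S}V_j=(1-p(S))\dim E\qquad\text{for all }|S|\le r.$$

Appendix B gives the proof.

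**Lemma 3** *Let $2\le t\le r$, and let $\omega$ assign nonnegative rational weights to the $t$-subsets of $V$. There is a rank function $h$ with*
$$h(S)=\sum_{j\in S}h(j)-\sum_{T\subseteq S,\ |T|=t}\omega(T)\qquad\text{for all }|S|\le r,\tag{4}$$
*such that each $h(j)$ is at most the sum of the $D$ largest weights $\omega(T)$ with $j\in T$. One may take*

1. *$D=r$, if $t=2$ and the support of $\omega$ is triangle-free;*
2. *$D=2(r-1)$, if $t=2$;*
3. *$D=4\binom{r-1}{t-1}$, in all cases.*

Appendix C gives the proof. Suppose this $h$ is used in Lemma 1 with an order $<$. By (4), its contribution to $\mathcal I(A\to j)/\kappa$, for $|A|\le k+1$, is
$$\sum_{B\subseteq\{i\in A:\ i<j\},\ |B|=t-1}\omega(B+j).\tag{5}$$

### 4.3 An entropy budget

**Lemma 4** *Let $Q$ and $C$ be disjoint sets of neurons in a network. Suppose that $|Q|\le r$ and that all tests within $Q$ vanish. Then*
$$\sum_{a\in Q}\big[\mathcal H(a)+\mathcal H(C)-\mathcal H(C+a)\big]\le\mathcal H(C).$$
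*In particular, for $j\notin Q$,*
$$\sum_{a\in Q}\big[\mathcal I(a\to j)+\mathcal I(j\to a)\big]\le\mathcal H(j).\tag{6}$$

*Proof* Each $\mathcal I(Q-a\to a)$ is a sum of tests within $Q$, so it vanishes. By (1), monotonicity, and subadditivity of conditional entropy,
$$\sum_{a\in Q}\mathcal H(a)=\mathcal H(Q)\le\mathcal H(Q\cup C)\le\mathcal H(C)+\sum_{a\in Q}\big[\mathcal H(C+a)-\mathcal H(C)\big].$$
Rearranging proves the first claim. For (6), take $C=\{j\}$ and apply (1) to each pair $\{a,j\}$. ∎

All tests within $Q$ have order at most $k$. Thus (6) can constrain $k+3$ neurons, although each test involves at most $k+2$.

## 5 Results

### 5.1 Weighted diagrams

**Theorem 1** *Let $w$ be a weighted diagram.*

*(a) If $w$ is acyclic and triangle-free, it is realizable with entropies $\eta$ if and only if*
$$\sigma_{k+2}(j)\le\eta_j\qquad\text{for every }j.\tag{7}$$

*(b) For an arbitrary diagram, $\sigma_{k+1}(j)\le\eta_j$ for all $j$ is necessary, and $4\sigma_{k+1}(j)\le\eta_j$ for all $j$ is sufficient.*

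*Proof* (a) Suppose $w$ is realized. Let $Q$ consist of the $r$ most heavily weighted neighbors of $j$, or all its neighbors if there are fewer. There are no triangles, so $Q$ contains no arrow. Then (6) gives (7).

Conversely, choose an order in which every arrow points forward. Apply case 1 of Lemma 3 to
$$\omega(\{i,j\})=w(i\to j)+w(j\to i),$$
and then apply Lemma 1. By (5), $\mathcal I(A\to j)=\kappa\sum_{i\in A}w(i\to j)$ for $|A|\le k+1$. Also $\mathcal H(j)\le\kappa\sigma_r(j)\le\kappa\eta_j$.

(b) Let $S$ consist of $j$ and the $k+1$ neurons that define $\sigma_{k+1}(j)$. In any realization, (3) gives
$$0\le\mathcal H(S)-\mathcal H(S-j)=\kappa\big(\eta_j-\sigma_{k+1}(j)\big).$$

For sufficiency, take any order and its reverse. For each, put $\omega(\{i,j\})=w(i\to j)$ when $i$ precedes $j$, and apply case 2 of Lemma 3. Each of the two rank functions has $h(j)\le2\sigma_{k+1}(j)$. Every arrow points forward in exactly one of the orders, so Lemma 1 and (5) give (2). ∎

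Neither hypothesis of part (a) can be dropped in general. In the next two examples, all arrows have weight 1 and all entropies equal $\eta$. Condition (7) then holds as soon as $\eta\ge k+2$.

*Triangles.* Let $C$ be a transitive tournament on $r-1$ neurons. Let each of $r$ further neurons, forming a set $Q$, send an arrow to every member of $C$. Lemma 4 and (3) give
$$r(r-1)\le(r-1)\eta-\binom{r-1}{2}.$$
Hence $\eta\ge k+2+k/2$.

*Cycles.* Arrange four groups of $r$ neurons in a directed cycle, with all arrows from each group to the next. This diagram is triangle-free. One group has entropy rate $\kappa r\eta$. Conditioning a neuron on $r-1$ of its inputs shows that $\mathcal H(j\|V-j)\le\kappa(\eta-r+1)$. By (1),
$$r\eta\le\mathcal H(V)/\kappa\le4r(\eta-r+1).$$
Hence $\eta\ge4(k+1)/3$, which exceeds $k+2$ when $k\ge3$.

### 5.2 The exact threshold for arbitrary graphs

The procedure of Quinn et al. labels arrows by pairwise strength and prunes them according to whether conditional rates vanish. Accordingly, say that a network *displays* a directed graph $G$ *with strength* $c$ if all its entropy rates are positive and:

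– for each arrow $i\to j$ of $G$, $\mathcal I(i\to j)\ge c\,\mathcal H(j)$, and $\mathcal I(i\to j\|W)>0$ for all $|W|\le k$;

– for each other ordered pair, $\mathcal I(i\to j\|W)=0$ for all $|W|\le k$.

Graphs have no loops, but they may have arrows in both directions between two vertices.

**Theorem 2** *Let $G$ be a directed graph on $V$, and add a set $Z$ of $k+2$ isolated vertices.*

*(a) Some network on $V\cup Z$ displays this graph with strength $1/(2k+4)$ and has no direct influence. If $G$ is acyclic, the same holds with strength $1/(k+2)$. In both cases, the subnetwork on $V$ displays $G$.*

*(b) For fixed $c>1/(2k+4)$, the fraction of directed graphs on $m$ labeled vertices that can be displayed with strength $c$ tends to zero as $m\to\infty$. For $c>1/(k+2)$, some acyclic graph cannot be displayed with strength $c$.*

*Proof* (a) For an undirected graph $\Gamma$ on $V\cup Z$, Lemma 2 gives a rank function with $h(S)=r^2(1-p(S))$ for $|S|\le r$, and $h(S)\le r^2$ for all $S$. In particular $h(j)=r$.

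Let $|W|\le k$. In the alternating sum below, only cliques containing both $i$ and $j$ survive, so
$$h(W+i)+h(W+j)-h(W)-h(W+i+j)=\begin{cases}p(U)&\text{if }i,j\text{ are adjacent},\\0&\text{otherwise.}\end{cases}\tag{8}$$
Here $U$ is the set of common neighbors of $i$ and $j$ in $W$. The number $p(U)$ is the relative codimension of a sum of $|U|$ subspaces, each of relative dimension $1/r$. Hence $p(U)\ge1-k/r>0$. Also $p(\emptyset)=1$.

Take an order of $V$ and its reverse, and put $Z$ at the start of both. For each order, let $\Gamma$ join $i$ and $j$ when $i$ precedes $j$ and $i\to j$ is an arrow of $G$. Apply Lemma 1 to the two resulting rank functions.

Every entropy rate is $2r\kappa$. An order contributes to $\mathcal I(i\to j\|W)$ only if it puts $i$ before $j$. In that case it contributes $\kappa$ times (8), with $W$ replaced by its members that precede $j$. So tests of order at most $k$ vanish on non-arrows and are positive on arrows. Each arrow has pairwise rate $\kappa$, and thus strength $1/(2r)$.

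If $G$ is acyclic, one order suffices. The entropy rates are then $r\kappa$, and the strength is $1/r$.

The set $Z$ contains no edge, so $p(Z)=0$ and $h(Z)=r^2$, the largest possible value. Since $Z$ comes first, $\mathcal H(j\|Z)=0$ for every $j\in V$. Thus $\mathcal I(i\to j\|Z)=0$ for all distinct $i,j\in V$. Pairs that meet $Z$ already have pairwise rate zero. No influence is direct.

(b) Suppose $G$ contains two disjoint sets of $r$ vertices, with no arrow inside either set and with all arrows between them in both directions. In a network displaying $G$, let $j$ have the smallest entropy rate among these $2r$ neurons. Let $Q$ be the set that does not contain $j$. By (6),
$$\mathcal H(j)\ge\sum_{a\in Q}c\big[\mathcal H(j)+\mathcal H(a)\big]\ge2rc\,\mathcal H(j).$$
Hence $c\le1/(2r)$.

A uniformly random directed graph has this pattern on a given group of $2r$ vertices with probability at least $2^{-2r(2r-1)}$. These events are independent for $\lfloor m/2r\rfloor$ disjoint groups. So the probability of avoiding the pattern tends to zero.

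For the acyclic claim, take $r$ mutually unconnected vertices that all point to $j$. Then (6) gives $rc\le1$. ∎

In part (a), every neuron of $V$ is a function of the past of $Z$. Yet the truncated procedure reports that $Z$ is isolated and that $V$ is connected according to $G$. This happens with exact rates and with every neuron recorded.

### 5.3 Joint influences

A positive weight $w(B\to j)$ with $|B|\ge2$ describes information that the members of $B$ provide only together. The standard example is a neuron that emits the parity of their earlier outputs. Such weights can also be prescribed at a cost independent of $m$.

**Theorem 3** *Let $w$ be a nonnegative table. Let $b_s(a)$ be the largest weight $w(B\to j)$ with $|B|=s$ and $a\in B+j$, and put*
$$\beta(a)\triangleq\sum_{s=1}^{k+1}(s+1)\binom{k+1}{s}b_s(a).$$

*(a) If $4\beta(a)\le\eta_a$ for every $a$, then $w$ is realizable with entropies $\eta$.*

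*(b) If $w(B\to j)$ depends only on $|B|$, then $\beta(a)\le\eta_a$ for every $a$ is necessary.*

*Proof* (a) Take one of the $m!$ orders of $V$ and one $s\in\{1,\dots,k+1\}$. For each $(s+1)$-set $T$ with last element $j$, put
$$\omega(T)=\frac{s+1}{m!}\,w(T-j\to j).$$
Case 3 of Lemma 3 gives a rank function with
$$h(a)\le4\binom{k+1}{s}\frac{(s+1)\,b_s(a)}{m!}.$$
Apply Lemma 1 to all these rank functions, each with its order. Then $\mathcal H(a)\le4\kappa\beta(a)$. The neuron $j$ is last in $B+j$ for exactly $m!/(|B|+1)$ orders, so summing (5) gives (2).

(b) Take an $r$-set $S$ containing $a$. There are $(s+1)\binom{k+1}{s}$ pairs $(B,j)$ with $|B|=s$ and $a\in B+j\subseteq S$. By (3),
$$0\le\mathcal H(S)-\mathcal H(S-a)=\kappa\big(\eta_a-\beta(a)\big).\qquad∎$$

**Corollary 1** *Let $w$ be nonnegative. If its restriction to every set of $k+2$ neurons is realizable with entropies $\eta$, then $w$ is realizable with entropies $(k+3)2^{k+2}\eta$.*

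*Proof* Let $a\in S=B+j$, and consider a realization on an $r$-set containing $S$. By (3),
$$0\le\mathcal H(S)-\mathcal H(S-a)\le\kappa\big(\eta_a-w(B\to j)\big).$$
Thus $b_s(a)\le\eta_a$ for every $s$. Now use Theorem 3(a) and the identity $\sum_{s=0}^{k+1}(s+1)\binom{k+1}{s}=(k+3)2^k$. ∎

### 5.4 Redundant influences

Negative weights describe redundancy. If they are allowed, Corollary 1 fails for every factor, already when $k=1$.

Order four neurons as $a<b<c<d$. Define $g(\emptyset)=0$, $g=2$ on singletons, $g(\{a,b\})=4$, $g=3$ on the other pairs, and $g=4$ on triples. This is the familiar Vámos-type example. For $|A|\le2$, prescribe
$$\mathcal I(A\to j)/\kappa=g(j)+g(A')-g(A'+j),\qquad A'=\{i\in A:i<j\}.$$
The corresponding table has $w(\{a,c\}\to d)=-1$.

On every triple, $g$ is a rank function. For $\{a,c,d\}$ and $\{b,c,d\}$, give the three neurons one common bit and one private bit each. For $\{a,b,c\}$ and $\{a,b,d\}$, give them $(x_1,x_2)$, $(x_3,x_4)$ and $(x_1,x_3)$, where the $x_i$ are independent fair bits. By Lemma 1, the table is realizable on each triple with all entropies equal to 2.

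Zhang and Yeung (1998) proved that any four finitely valued random variables satisfy
$$2I(c;d)\le I(a;b)+I(a;c,d)+3I(c;d\mid a)+I(c;d\mid b).$$
Applying this to long blocks gives the same inequality for rates. Each term involves at most three neurons, so (1) computes it from the table, and the individual entropy rates cancel. The inequality becomes $2\kappa\le\kappa$. Hence the table is not realizable on all four neurons with any entropies.

## 6 Future work

The memory of our networks grows very quickly with $m$, and their transition probabilities include zeros. The attainable strengths remain open for memory polynomial in $m$, and for GLM networks with bounded coefficients. A smaller threshold in those classes would measure how much the parametric assumption contributes to network inference.

It would also be useful to close the factor of 4 in Theorem 1(b). The examples in Section 5.1 show that an exact criterion must account for both triangles and directed cycles.

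## 7 Conclusion

Under Assumptions 1, 2 and N, tests of order at most $k$ exclude no directed graph up to strength $1/(2k+4)$, and exclude almost all large graphs above it. For acyclic triangle-free diagrams, one inequality per neuron describes all attainable weights. None of these bounds depends on the size of the network. A large diagram of strong arrows that passes every low-order test can therefore consist entirely of indirect influences.

## Appendix A: Proof of Lemma 1

After multiplying all $h_\ell$ by a common integer and taking direct sums, we may assume that $h_\ell(S)=\dim\sum_{j\in S}V_j^\ell$ over $\mathbb F_2$. Choose a uniformly random linear functional on the $\ell$th ambient space, and let $R_j^\ell$ list its values on a basis of $V_j^\ell$. Then $H(R_S^\ell)=h_\ell(S)$.

Take copies $R^\ell(n)$, independent over all $\ell$ and $n\in\mathbb Z$. Let $\pi_\ell(j)\in\{1,\dots,m\}$ be the position of $j$ in $<_\ell$. In frame $n$, neuron $j$ concatenates the strings
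$$R_j^\ell\big(n-\pi_\ell(j)\big),\qquad\ell=1,\dots,L,$$
and pads them with zeros to a common length $N$. It sends the result $x_1\cdots x_N$ as
$$1\,1\,0\;x_1\,0\;x_2\,0\cdots x_N\,0.$$
Each frame has $P=2N+3$ bins. Finally, shift all the trains by one independent uniform phase in $\{0,\dots,P-1\}$.

*Assumption 1.* The sequence of frames is a stationary function of an i.i.d. sequence, so it is ergodic. The random phase makes the sequence of bins stationary. A shift-invariant event has probability 0 or 1 at phase zero, and the same probability at every other phase.

*Assumption 2.* The pattern $11$ occurs only at the start of a frame. So the last $P+1$ bins of any neuron determine the phase. Given the phase, each emitted bit is constant or a function of a single copy. Conditioning on any collection of emitted bits therefore leaves the copies independent. The copies in use in the current bin have appeared only within the last $m$ frames. Hence the process is Markov of order at most $(m+1)P$.

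*Assumption N.* Within one frame, different neurons use different copies. These remain independent given the past of any set of neurons.

*Entropy rates.* Consider a copy that $j$ sends in the current frame, belonging to index $\ell$. Neurons $i<_\ell j$ have already sent all their bits of that copy. Neurons $i>_\ell j$ send theirs only in later frames. All other copies are irrelevant by independence. By the chain rule, the conditional entropies of $j$'s bits of this copy sum to
$$H(R_j^\ell\mid R^\ell_{A_\ell})=h_\ell(A_\ell+j)-h_\ell(A_\ell).$$
Summing over $\ell$ and averaging over the $P$ phases proves the formula. ∎

## Appendix B: Proof of Lemma 2

The proof uses the block splitting and genericity of He et al. (2019). Because $|S|\le r$, it suffices to merge two non-adjacent vertices at a time, as in Motzkin and Straus (1965).

Work over the algebraic closure $\mathbb K$ of $\mathbb F_2$. The final construction has finitely many coordinates, so it is defined over a finite subfield, with the same ranks.

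Assign a *register* $\mathbb K^{r!}$ to each vertex and to each non-adjacent pair. A vertex *touches* its own register and those of the pairs containing it. Adjacent vertices touch disjoint sets of registers. Let $E(S)$ be the tensor product of the registers of the vertices and pairs inside $S$.

In any such tensor product, let $E_j$ be the product of the registers that $j$ touches. A *local subspace of size $z$ at $j$* has the form
$$U\otimes(\text{all other registers}),$$
where $U\subseteq E_j$ is spanned by a list of $z\dim E_j$ vectors. Tensoring with further registers preserves locality, size and relative dimensions.

We use the following *genericity principle*. Treat the coordinates of the spanning lists as variables. If a lower bound on the dimension of a sum holds for one choice, it holds wherever a certain nonzero polynomial, a minor, does not vanish. Since $\mathbb K$ is infinite, finitely many such bounds that can be met separately can be met together.

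**Claim.** *Let $a_j$, $j\in S$, be positive integers with sum at most $r$. There are local subspaces of sizes $a_j/r$ in $E(S)$ whose sum has relative codimension at most*
$$p(S;a)\triangleq\sum_{C\subseteq S,\ C\text{ a clique}}\ \prod_{j\in C}(-a_j/r).$$

We use induction on $|S|$. If $S$ is a clique, choose a subspace of relative dimension $a_j/r$ in each vertex register. The quotient by their sum is the tensor product of the individual quotients. Its relative dimension is $\prod_j(1-a_j/r)=p(S;a)$.

Otherwise, choose non-adjacent $i,j\in S$ and put $b=a_i+a_j$. Consider two smaller instances: $S-j$ with $a_i$ replaced by $b$, and $S-i$ with $a_j$ replaced by $b$. Let $p_1$ and $p_2$ be their polynomial values.

Let $E'$ be $E(S)$ without the register of $\{i,j\}$. By induction, and by tensoring with unused registers, each instance has a solution in $E'$. By genericity, the two solutions can use the same subspaces $V_l'$ for $l\ne i,j$. Let $V_i'$ and $V_j'$ be their remaining subspaces, both of size $b/r$.

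Split the omitted register as $B_i\oplus B_j$, with relative dimensions $a_i/b$ and $a_j/b$. This is possible because $b$ divides $r!$. Put
$$V_i=V_i'\otimes B_i,\qquad V_j=V_j'\otimes B_j,\qquad V_l=V_l'\otimes(B_i\oplus B_j).$$
These are local subspaces of the required sizes. Their sum splits over the two blocks, so its relative codimension is at most
$$\frac{a_i}{b}\,p_1+\frac{a_j}{b}\,p_2=p(S;a).$$
The equality holds because no clique contains both $i$ and $j$, which makes $p(S;a)$ an affine function of $(a_i,a_j)$. This proves the claim.

Now put $E=E(V)$. Apply the claim with all $a_j=1$ to each set of size at most $r$. By genericity, there is one family of local subspaces $V_j\subseteq E$ of size $1/r$ whose sums have relative codimensions
$$q(S)\le p(S)\qquad\text{for all }|S|\le r.$$
Singletons show that each $V_j$ has relative dimension exactly $1/r$.

We prove equality by induction on $|S|$, starting from $q(\emptyset)=p(\emptyset)=1$. Fix $j\in S$, and let $N$ be its set of neighbors in $S$. No member of $N$ touches a register that $j$ touches. Therefore $V_j\cap\sum_{i\in N}V_i$ has relative dimension $(1-q(N))/r$. Adding $V_j$ to $\sum_{i\in S-j}V_i$ thus raises the relative dimension by at most $q(N)/r$. Hence
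$$q(S)\ge q(S-j)-\frac{q(N)}r=p(S-j)-\frac{p(N)}r=p(S).$$
The last step separates the cliques according to whether they contain $j$. ∎

## Appendix C: Proof of Lemma 3

### C.1 Reduction to unweighted families

For subspaces $(V_j)$, define the space of relations
$$\operatorname{Rel}(S)\triangleq\Big\{(v_j)_{j\in S}:\ v_j\in V_j,\ \sum_jv_j=0\Big\}.$$
Then $\dim\sum_{j\in S}V_j=\sum_{j\in S}\dim V_j-\dim\operatorname{Rel}(S)$. For $T\subseteq S$, regard $\operatorname{Rel}(T)$ as a subspace of $\operatorname{Rel}(S)$ by padding with zeros.

Let $\mathcal E$ be a family of $t$-sets. Say that $(V_j)$ *fits $\mathcal E$ with unit* $d\ge1$ if $\dim\operatorname{Rel}(T)=d$ for all $T\in\mathcal E$, and
$$\operatorname{Rel}(S)=\bigoplus_{T\in\mathcal E,\ T\subseteq S}\operatorname{Rel}(T)\qquad\text{for all }|S|\le r.$$
It suffices to construct fitting subspaces with $\dim V_j\le Dd$, as we now show.

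Replace $V_j$ by the span of the $j$th components of the spaces $\operatorname{Rel}(T)$ with $j\in T\in\mathcal E$. This keeps every relation on at most $r$ vertices and creates none. The new dimension is at most $d\min(D,\deg j)$, where $\deg j$ counts the members of $\mathcal E$ containing $j$. Dividing dimensions by $d$ proves the lemma for weights in $\{0,1\}$.

For general $\omega$, let $s_1<\dots<s_L$ be its positive values, and put $s_0=0$. Let $h_\ell$ be the rank function just obtained for $\{T:\omega(T)\ge s_\ell\}$. Then $h=\sum_\ell(s_\ell-s_{\ell-1})h_\ell$ satisfies (4), and
$$h(j)\le\sum_\ell(s_\ell-s_{\ell-1})\min(D,\deg_\ell j).$$
The minimum counts how many of the $D$ largest weights at $j$ are at least $s_\ell$. The right side is therefore the sum of those weights.

### C.2 Triangle-free graphs

Apply Lemma 2 to the graph with edge set $\mathcal E$, and put $d=\dim E/r^2$. Its only cliques are the empty set, vertices and edges. So $\dim V_j=rd$, and $\dim\operatorname{Rel}(S)=d\,e(S)$ for $|S|\le r$, where $e(S)$ counts the edges inside $S$. In particular, $K_{ij}=V_i\cap V_j$ has dimension $d$ for each edge.

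Fix $j\in S$. Its neighbors in $S$ are pairwise non-adjacent, so their subspaces $V_i$ are linearly independent. The subspaces $K_{ij}\subseteq V_i$ are then independent as well.

Suppose a sum of relations, one from each edge in $S$, is zero. Reading its $j$th component shows that every summand at $j$ is zero. Hence the edge relation spaces form a direct sum. This sum has dimension $d\,e(S)$, so it equals $\operatorname{Rel}(S)$. This proves case 1.

### C.3 Sets of size $t$

We now describe subspaces as the row spaces of linear maps $\Phi_j$ defined on a common space $M$. The dimension of their sum over $S$ is the rank of the joint map $(\Phi_j)_{j\in S}$. Enlarge the field $\mathbb F$, if necessary, so that it has distinct nonzero elements $\gamma_j$, $j\in V$.

We first construct maps of rank $\delta d$ with the following property:

> (∗) Any $t-1$ of the row spaces are independent. For a $t$-set $T$, the relation space has dimension $d$ if $T\in\mathcal E$, and dimension zero otherwise.

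For $t=2$, the proof of Lemma 2 applies unchanged with $2$ in place of $r$. It gives (∗) with $\delta=2$.

For general $t$ we obtain $\delta=4$. The construction uses polynomial sharing (Shamir 1979) with commuting operators as evaluation points, in the spirit of Desmedt and Frankel (1994).

Let $E$ have a basis $(e_x)$ indexed by all functions $x:2^V\to\mathbb F_2$, and put $N=\dim E$. Let $\rho_j$ permute this basis by translating the argument of $x$ through $A\mapsto A\triangle\{j\}$. The $\rho_j$ are commuting involutions.

Define $f:2^V\to\mathbb F_2$ by $f(A)=0$ for $A\in\mathcal E$ and $f(A)=1$ otherwise. Since $f(\emptyset)=1$, the function $f$ is nonzero. So both
$$U_0=\operatorname{span}\{e_x+e_{x+f}\},\qquad U_1=\operatorname{span}\{e_x:x(\emptyset)=0\}$$
have dimension $N/2$.

Write $\rho_T=\prod_{j\in T}\rho_j$. A vector lies in $U_0\cap\rho_TU_1$ exactly when its coefficients are invariant under $x\mapsto x+f$ and are supported on $\{x:x(T)=0\}$. This translation preserves that set if $f(T)=0$, and maps it to its complement otherwise. Hence
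$$\dim(U_0\cap\rho_TU_1)=\begin{cases}N/4&\text{if }T\in\mathcal E,\\0&\text{otherwise.}\end{cases}\tag{9}$$

Put $\tau_j=\gamma_j\rho_j$. These operators commute and are invertible. Their differences are also invertible, because in characteristic 2,
$$(\tau_i-\tau_j)^2=(\gamma_i-\gamma_j)^2I.$$
Let $M$ be the space of polynomials $P(y)=\sum_{l=0}^ty^lv_l$ with $v_0\in U_0$, $v_t\in U_1$ and all other coefficients in $E$. Then $\dim M=tN$. Define
$$\Phi_jP\triangleq P(\tau_j)=\sum_l\tau_j^lv_l.$$

The usual factor theorem applies. If $P(\tau_i)=0$, then $P(y)=(y-\tau_i)Q(y)$. For $j\neq i$ we have $P(\tau_j)=(\tau_j-\tau_i)Q(\tau_j)$, so any further zero $\tau_j$ of $P$ is a zero of $Q$.

The polynomials with $v_0=v_t=0$ are those of the form $yQ(y)$ with $\deg Q\le t-2$. They form a space of dimension $(t-1)N$. By the factor theorem, evaluation at any $t-1$ of the $\tau_j$ is injective on this space, and hence maps it onto $E^{t-1}$. So each $\Phi_j$ has rank $N$, and any $t-1$ row spaces are independent.

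For a $t$-set $T$, the kernel of $(\Phi_j)_{j\in T}$ consists of the polynomials
$$\prod_{j\in T}(y-\tau_j)\,v\qquad\text{with }v\in U_1\text{ and }\rho_Tv\in U_0.$$
The last condition comes from the constant coefficient. The dimension of this kernel is given by (9). The joint map goes between spaces of the same dimension $tN$, so its relation space has the same dimension as its kernel. This proves (∗) with $d=N/4$ and $\delta=4$.

### C.4 From sets of size $t$ to sets of size $r$

Symmetric polynomials in $t$ variables, of degree at most $r-t$ in each, form a space of dimension $\binom rt$. For any $r$-set $S$, evaluation at the tuples $\gamma_T=(\gamma_j)_{j\in T}$, over all $t$-subsets $T\subseteq S$, is an isomorphism. Indeed, the polynomial
$$\prod_{l=1}^t\ \prod_{i\in S\setminus T}(y_l-\gamma_i)$$
is nonzero at $\gamma_T$ and vanishes at every other such tuple.

Let $\mathcal P$ be the space of these polynomials with coefficients in $M$. For $F\in\mathcal P$, define
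$$\Psi_jF\triangleq\Phi_jF(\gamma_j,\cdot,\dots,\cdot),$$
where $\Phi_j$ acts on each coefficient.

Fix an $r$-set $S$. Evaluation identifies $\mathcal P$ with a direct sum of copies of $M$, one for each $t$-set $T\subseteq S$. Apply the interpolation statement again, with $(r-1,t-1)$ in place of $(r,t)$. It shows that, for $j\in S$, the polynomial $\Psi_jF$ is linearly equivalent to the list
$$\big(\Phi_jF(\gamma_T)\big)_{j\in T\subseteq S}.$$
Thus the row space of $\Psi_j$ is a direct sum of copies of the row space of $\Phi_j$, one in each summand with $j\in T$. Its dimension is $\delta d\binom{r-1}{t-1}$.

Relations among these row spaces split over the summands. By (∗), summand $T$ contributes relations on $S'\subseteq S$ only if $T\subseteq S'$ and $T\in\mathcal E$. In that case it contributes a space of dimension $d$. Taking $S'=T$ identifies this space with $\operatorname{Rel}(T)$.

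Every set of size at most $r$ lies in an $r$-set. So the row spaces of the $\Psi_j$ fit $\mathcal E$ with unit $d$, and $D=\delta\binom{r-1}{t-1}$. Taking $\delta=2$ for $t=2$ and $\delta=4$ in general proves cases 2 and 3. ∎
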